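# Learning Approximately Low-Rank Sequence Models: A Chain of Reverse KL Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models, and more generally sequence distributions of low rank, can be learned in polynomial time from conditional samples. The known guarantee requires the rank to be exactly small. We settle the agnostic version of the problem. Given conditional samples from an arbitrary distribution $P$ on length-$T$ strings over $k$ symbols, we construct in time $\mathrm{poly}(k,r,T,1/\eta)$ a standalone autoregressive model $Q$ with

$$\mathbb E\,\mathrm{KL}(P\|Q)\le O\!\left(\log\frac{krT}{\eta}\right)\sum_{t=1}^{T-1}\varepsilon_t+\eta .$$

Here $\varepsilon_t$ is the error of the best rank-$r$ approximation between the first $t$ symbols and the rest, in either squared Hellinger or $\ell_1$ distance. No mixing or conditioning assumption is needed. A query lower bound shows that both the sum and the logarithm are necessary. The model is a chain of weak-to-strong steps: at each position, a linear head is fitted to its predecessor's forecast with a tempered reverse KL loss.

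## 1 Introduction

Suppose that we may submit any prefix to a sequence model and sample its next symbol. We want a copy that works after this access ends. This is the conditional sampling problem of Mahajan et al. (2023), and it is a basic model of distillation and model stealing. Liu and Moitra (2025) solved it in polynomial time for every distribution of low rank, a class that includes all hidden Markov models (HMMs) with few states.

Exact low rank is fragile. Arbitrarily small contamination can destroy it, and so can a continuous hidden state. Nor does the exact theorem extend by a simple coupling argument, because two nearby distributions may answer very differently on the rare prefixes that a learner queries. This leaves the following question: *can a model that is only close to low rank be learned in polynomial time, and by how much must its approximation error be amplified?*

Our answer starts from an observation of Yao et al. (2025) on weak-to-strong generalization. Fix a representation, and fit a head from a convex class to an imperfect teacher by reverse KL. If the class contains the truth, the student's error is at most the teacher's error minus their disagreement. Because the teacher's error has coefficient one, the step can be repeated without exponential loss. Because reverse KL is an expectation under the student, the student need not cover everything that the teacher predicts.

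We apply this step at every position of the sequence. The truth is the law of the entire continuation. The teacher is the previous student, conditioned on the symbol just read.

Two difficulties arise. First, without realizability, the remainder in Yao et al. is the square root of the approximation error divided by the smallest probability. On continuations, that probability is exponentially small. We temper the loss and obtain a remainder that is linear in the squared Hellinger error, with only a logarithmic factor. Second, the representation must be learned without losing a power of the rank. We achieve this by using fitting residuals as features.

The resulting guarantee holds for every distribution and is optimal up to a constant in terms of the errors at individual cuts. It gives agnostic learning of HMMs, and learning of Lipschitz state-space models of fixed dimension.

## 2 Related Work

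**Learning low-rank sequence models.** Learning HMMs from ordinary samples is as hard as learning noisy parities (Mossel and Roch, 2005), and spectral methods need nondegeneracy assumptions (Hsu et al., 2012). Mahajan et al. (2023) learn low-rank distributions from exact conditional probabilities, and from conditional samples under a fidelity assumption. Liu and Moitra (2025) remove that assumption. Theirs is the closest result, and the use of relative entropy projections to prevent errors from compounding in this problem is due to them. Appendix A gives a comparison. Golowich et al. (2025) treat a different class, in which the matrix of *logits* is approximately low rank and logits can be queried.

**Reverse KL and misfit inequalities.** The underlying Pythagorean inequality is due to Csiszár (1975). Charikar et al. (2024) related gain to misfit for the squared loss. Yao et al. (2025) and Mulgund and Pabbaraju (2025) developed the reverse KL and Bregman versions. Our tempered loss is a clipped member of the standard family of $\alpha$-divergences (Minka, 2005).

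**Low-rank approximation.** In Frobenius norm, the tensor-train SVD has squared error at most the sum of the squared errors at the cuts (Oseledets, 2011), but it reads the whole tensor. Our theorem is an analogue for distributions that uses polynomially many queries. Guarantees for cross interpolation (Savostyanov, 2014) and for row selection in $\ell_1$ (Song et al., 2017) lose powers of the rank. Growing a representation over successive tasks is an idea from lifelong learning (Balcan et al., 2015). Bullins et al. (2019) give related improper guarantees by convex relaxation.

## 3 Preliminaries

### 3.1 Conditional Sampling

Let $\Sigma$ be an alphabet of size $k\ge2$, and let $P$ be a distribution on $\Sigma^T$. For a prefix $h$, write $P(\cdot\mid h)$ for the law of the next symbol and $P_h$ for the law of the whole continuation.

A **sampling query** at $h$ returns an independent draw from $P(\cdot\mid h)$. A **probability query** returns the vector $P(\cdot\mid h)$. At prefixes of probability zero, the conditional law is fixed but arbitrary. The learner must output a model $Q$ whose next-symbol probabilities can be computed without further queries.

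Running times count real arithmetic operations, including powers and logarithms. Logarithms are natural unless a base is shown. We write $a\vee b=\max\{a,b\}$ and $H^2(P,R)=\sum_x(\sqrt{P(x)}-\sqrt{R(x)})^2$.

### 3.2 Approximate Rank

The **unfolding** of $P$ at cut $t$ is the matrix with entries $P(hf)$, where $h\in\Sigma^t$ and $f\in\Sigma^{T-t}$. A distribution has rank at most $r$ if all its unfoldings do. This holds for every HMM with $r$ states, including time-inhomogeneous ones.

We use one error measure that is dominated by both distances in the abstract.

**Definition 1 (Cut error).** For $p\ge0$ and $c\in\mathbb R$, let

$$\Delta(p,c)=\max_{|v|\le1}\Big\{(p-c)v-\frac{pv^2}{4}\Big\}.$$

The error at cut $t$ is

$$\varepsilon_t(P,r)=\min_{\operatorname{rank}M\le r}\ \sum_{h,f}\Delta\big(P(hf),M(h,f)\big),$$

where $M$ ranges over real matrices and may have negative entries.

For $p>0$, the maximizer in $\Delta$ is $v(p,c)=\operatorname{clip}_{[-1,1]}(2(p-c)/p)$. Thus $\Delta(p,c)$ equals $(p-c)^2/p$ when $|p-c|\le p/2$, and $|p-c|-p/4$ otherwise.

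**Lemma 1** (Proved in Appendix B.1). *The function $\Delta$ is nonnegative and positively homogeneous of degree one. It is $\frac54$-Lipschitz in $p$, and convex and $1$-Lipschitz in $c$. For $p>0$, $\partial_c\Delta=-v(p,c)$. Moreover,*

$$|p-c|-\frac p4\le\Delta(p,c)\le|p-c|,\qquad \Delta(p,c)\le5(\sqrt p-\sqrt c)^2\quad\text{if }c\ge0 .$$

## 4 Theoretical Analysis: Agnostic Learning by Reverse KL

Section 4.1 states the guarantee. Sections 4.2 and 4.3 analyze one student and its representation, and Section 4.4 assembles the chain.

### 4.1 Main Result

**Theorem 1** (Proved in Appendix B.6). *There is an algorithm that, given an integer $J\ge\max\{k,T\}$ and sampling queries to any distribution $P$ on $\Sigma^T$, runs in time $\mathrm{poly}(J)$ and outputs a model $Q$ with*

$$\mathbb E\,\mathrm{KL}(P\|Q)\le14\log_2J\,\Big(\sum_{t=1}^{T-1}\varepsilon_t(P,J)+\frac{27T}{J}\Big).$$

*The next-symbol probabilities of $Q$ are at least $J^{-14}$ and are computable in time $\mathrm{poly}(J)$ without queries.*

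Since $\varepsilon_t(P,J)\le\varepsilon_t(P,r)$ for $J\ge r$, choosing $J$ polynomial in $k,r,T,1/\eta$ gives the bound in the abstract.

**Remark.** For success probability $1-\delta$, run $\lceil\log_2(2/\delta)\rceil$ independent copies and keep the one with the least log loss on fresh sequences. The losses lie in $[0,14T\log J]$. Markov's and Hoeffding's inequalities then give the same bound up to an absolute constant, in time $\mathrm{poly}(J,\log(1/\delta))$.

We fix the following parameters, which are not optimized:

$$\theta=J^{-1},\quad D=J^6,\quad d=J^7,\quad A=J^{10},\quad N=J^{88},$$

$$L=14\log_2J,\quad \beta=1/L,\quad \tau=2^{-L}=J^{-14}.$$

### 4.2 A Misfit Inequality Without Realizability

Let $\mu$ be a distribution of full support on a finite set. All densities are relative to $\mu$. For positive functions $s$ and $a$, define the tempered reverse KL divergence

$$\mathrm{RKL}_\beta(s,a)=\frac1\beta\,\mathbb E_\mu\big[\beta a+(1-\beta)s-a^\beta s^{1-\beta}\big].$$

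It is nonnegative by the weighted AM–GM inequality. As $\beta\to0$, it tends to the reverse KL divergence $\mathbb E_\mu[s\log(s/a)-s+a]$.

A linear head can be negative, so we extend the loss to all real outputs. For a teacher value $a\ge0$ and an output $w\in\mathbb R$, put

$$z(a,w)=\min\Big\{2,\Big(\frac{a\vee\theta}{w\vee\theta}\Big)^{\beta}\Big\},\qquad \ell_a(w)=\int_0^w\big(1-z(a,y)\big)\,dy .$$

Where no clipping occurs, $\ell_a(w)$ is a positive multiple of the integrand of $\mathrm{RKL}_\beta(w,a)$, plus a term independent of $w$. The function $z$ is nonincreasing in $w$ and is $(2\beta/\theta)$-Lipschitz in each argument. Hence $\ell_a$ is convex, with $|\ell_a'|\le1$.

For a compact convex class $\mathcal C$ of functions and $w\in\mathcal C$, define the optimality gap

$$G(a,w)=\max_{c\in\mathcal C}\ \mathbb E_\mu\big[(c-w)(z(a,w)-1)\big].$$

It is zero when $w$ minimizes $\mathbb E_\mu\ell_a(w)$ over $\mathcal C$.

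**Theorem 2** (Proved in Appendix B.2). *Let $p$ and $a$ be probability densities with $a>0$, and let $w\in\mathcal C$. Put $\tilde s=\max\{w,\theta,\tau a\}$, and let $S$ be the distribution proportional to $\tilde s\mu$. Then*

$$\mathrm{KL}(p\mu\|S)\le\mathrm{KL}(p\mu\|a\mu)-\mathrm{RKL}_\beta(\tilde s,a\vee\theta)+L\Big(\min_{c\in\mathcal C}\mathbb E_\mu\Delta(p,c)+G(a,w)\Big)+\theta .$$

As in Yao et al., the first two terms are the teacher's error and the disagreement. The remainder needs no quantitative bounds on $p$ or $a$.

### 4.3 Learning the Representation

Given at most $d$ features $\phi=(\phi_1,\phi_2,\dots)$ with values in $[-1,1]$, the class of linear heads is

$$\mathcal C(\phi)=\{\langle u,\phi\rangle:\|u\|_2\le D\}.$$

Every member is bounded in absolute value by $D\sqrt d\le A$. The procedure $\mathrm{Fit}$ runs projected stochastic gradient descent from $u=0$, with step size $D/\sqrt{dN}$, on $N$ independent draws from $\mu$. It returns the head given by the average iterate.

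**Lemma 2** (Proved in Appendix B.3). *Suppose that each loss $\ell(f,\cdot)$ is convex, and that its derivative $\ell'$ is bounded by $1$ and is $(2/\theta)$-Lipschitz. Then the output $w$ of $\mathrm{Fit}$ satisfies*

$$\mathbb E\max_{c\in\mathcal C(\phi)}\mathbb E_{f\sim\mu}\big[(w(f)-c(f))\,\ell'(f,w(f))\big]\le5/J .$$

For the rest of Section 4, let $W$ be a distribution of full support on $\Sigma^T$, accessed by probability queries.

**Pre-training at cut $t$.**

1. Draw $J^4$ independent length-$t$ prefixes $b_i$ from $W$, and set
$$\mu_t=\frac12\,\mathrm{Unif}(\Sigma^{T-t})+\frac1{2J^4}\sum_iW_{b_i}.$$
2. For $j=1,\dots,d$, draw a fresh length-$t$ prefix $h_j$ from $W$ and put $p_j=W_{h_j}/\mu_t+\theta$. Run $\mathrm{Fit}$ on a fresh sample from $\mu_t$, with features $\phi_1,\dots,\phi_{j-1}$ and loss $\Delta(p_j(f),\cdot)$. Call its output $w_j$, with $w_1=0$. Add the feature
$$\phi_j=v(p_j,w_j).$$

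Write $\phi^t=(\phi_1,\dots,\phi_d)$ and $\mathcal C_t=\mathcal C(\phi^t)$. Evaluating $\mu_t$ and $\phi^t$ at one point takes at most $(J^4+d)T$ queries and polynomially many operations. It involves no other cut.

**Theorem 3** (Proved in Appendix B.4). *For an independent length-$t$ prefix $h$ drawn from $W$,*

$$\mathbb E\min_{c\in\mathcal C_t}\mathbb E_{\mu_t}\Delta(W_h/\mu_t,c)\le\varepsilon_t(W,J)+15/J .$$

The cut error has coefficient one. This is why no power of the rank multiplies it in Theorem 1.

### 4.4 The Chain of Students

**Stored data.** After pre-training, draw two independent samples of $N$ continuations from each $\mu_t$. For every sampled $f$, store its first symbol $f_1$ and its features $\phi^t(f)$. For every $x\in\Sigma$, also store

- $W_x(f)/\mu_1(f)$, if $t=1$;
- $\phi^{t-1}(xf)$ and $\mu_{t-1}(xf)/\mu_t(f)$, if $t>1$.

Finally, store the law of the first symbol under $W$.

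**Prediction.** The first symbol $x_1$ has the stored law. The first teacher is $a_1=W_{x_1}/\mu_1$. For $t=1,\dots,T-1$:

1. Run $\mathrm{Fit}$ on the first sample at cut $t$, with features $\phi^t$ and loss $\ell_{a_t(f)}$. Call the output $w^t$, and put $s_t=w^t\vee\theta$.
2. For $y\in\Sigma$, let $\hat\pi_t(y)$ be the larger of $\theta/(2k)$ and the average of $s_t(f)\mathbf 1\{f_1=y\}$ over the second sample. Predict
$$Q(y\mid x_1\cdots x_t)=\frac{\hat\pi_t(y)}{\sum_{y'}\hat\pi_t(y')}.$$
3. If $t<T-1$, read $x=x_{t+1}$ and define the next teacher by
$$a_{t+1}(f)=\frac{s_t(xf)\,\mu_t(xf)}{\hat\pi_t(x)\,\mu_{t+1}(f)}.$$

Each teacher is evaluated only at stored points, where the stored data determine its values. Prediction is therefore deterministic and uses no queries. Training and prediction both take time $\mathrm{poly}(J)$.

**Theorem 4** (Proved in Appendix B.5). *For $J\ge\max\{k,T\}$, this model satisfies*

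$$\mathbb E\,\mathrm{KL}(W\|Q)\le L\Big(\sum_{t=1}^{T-1}\varepsilon_t(W,J)+\frac{23T}{J}\Big).$$

## 5 Consequences and Tightness

### 5.1 Misspecified and Continuous Hidden States

**Corollary 1** (Proved in Appendix B.7). *Given $r$, $\eta\in(0,1)$ and sampling queries to any $P$, one can construct $Q$ in time $\mathrm{poly}(k,r,T,1/\eta)$ with*

$$\mathbb E\,\mathrm{KL}(P\|Q)\le O\!\Big(T\log\frac{krT}{\eta}\Big)\inf_{\operatorname{rank}R\le r}H^2(P,R)+\eta ,$$

*where the infimum is over distributions. In particular, it covers all HMMs with $r$ states.*

When the infimum is zero, this recovers polynomial-time learning of exactly low-rank models, now in KL divergence.

**Corollary 2** (Proved in Appendix B.7). *Suppose that $P$ has hidden states $Z_t\in[0,1]^n$, and that, given the past, $(X_{t+1},Z_{t+1})$ is drawn from an unknown kernel $K_t(\cdot\mid Z_t)$ satisfying*

$$\|K_t(\cdot\mid \xi)-K_t(\cdot\mid \xi')\|_1\le\Lambda\|\xi-\xi'\|_\infty .$$

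*For fixed $n$, sampling queries suffice to learn $P$ to expected KL error $\eta$ in time $\mathrm{poly}(k,T,\Lambda,1/\eta)$.*

Here the available bound on the rank-$r$ error decays only as $r^{-1/n}$. An amplification factor of $\sqrt r$ would already make it useless for $n\ge2$.

### 5.2 A Matching Lower Bound

**Theorem 5** (Proved in Appendix B.8). *Let $b\ge1$, let $T$ be a multiple of $b+1$, and let $\delta\in\{1/k,2/k,\dots,1\}$. For every learner making at most $\delta k^b/2$ queries of either kind, there is a distribution $P$ such that $\varepsilon_t(P,1)\le2\delta$ for all $t$ and*

$$\mathbb E\,\mathrm{KL}(P\|Q)\ge\frac{\delta\,T\log k}{2(b+1)} .$$

Take $T\le k$. For any fixed polynomial query budget, a constant $b$ suffices, and the error must be $\Omega(\delta T\log k)$. Theorem 1 with $J=k$ attains $O(\delta T\log k)$ whenever all cut errors are at most $2\delta$. Thus neither the accumulation over cuts nor the logarithm can be removed in general, even with unlimited computation.

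## 6 Conclusion

Conditional samples suffice to learn any sequence distribution in polynomial time, up to the sum of its low-rank approximation errors times a logarithm. This dependence is optimal in the worst case. The proof combines a misfit inequality for tempered reverse KL with a representation built from residuals.

## Limitations

The polynomial has a very large degree, and we report no experiments. The output is an autoregressive model and need not have low rank. Theorem 5 concerns errors measured cut by cut. It does not show that the factor $T$ in Corollary 1 is necessary when a single low-rank distribution approximates $P$ at all cuts.

# Appendix

## A Discussion of the Closest Work

Liu and Moitra (2025) learn a distribution of rank at most $r$ to total variation error $\eta$, using conditional samples and $\mathrm{poly}(k,r,T,1/\eta)$ time. They represent continuation laws through barycentric spanners of actual histories, evaluate them on sampled continuations, and project in relative entropy during generation. Our construction shares the last two ideas. It also uses their device of replacing the sampling oracle by a nearby model with known probabilities.

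The new ingredients are the residual features of Theorem 3, the non-realizable inequality of Theorem 2, and the auxiliary chain in Appendix B.5. That chain accounts for continuations that the stored samples never see, which can carry substantial probability under misspecification.

To our knowledge, no earlier polynomial-time guarantee covers arbitrary distributions with an amplification factor that is subpolynomial in the rank. The proofs below do not invoke the theorems of Liu and Moitra or of Yao et al.

## B Main Proof

### B.1 Proof of Lemma 1

The function $\Delta$ is the maximum over $|v|\le1$ of the linear forms $p(v-v^2/4)-cv$. This gives homogeneity, convexity and both Lipschitz constants. The derivative follows from the explicit formula. Taking $v=0$ gives nonnegativity, and taking $v=\pm1$ gives the lower bound. Dropping the quadratic term gives $\Delta\le|p-c|$.

The Hellinger bound is immediate for $p=0$. Otherwise, rescale so that $p=1$ and write $c=y^2$ with $y\ge0$. If $c\le3/2$, maximizing over all real $v$ gives

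$$\Delta\le(1-c)^2=(1+y)^2(1-y)^2\le5(1-y)^2 .$$

If $c>3/2$, then $\Delta=y^2-5/4$, and $5(1-y)^2-\Delta=(2y-5/2)^2\ge0$. ∎

### B.2 Proof of Theorem 2

Write $a'=a\vee\theta$ and $z=z(a,w)$. Since $\tau^{-\beta}=2$ and $\tilde s=\max\{w,\theta,\tau a'\}$, we have

$$z=(a'/\tilde s)^\beta\in(0,2].$$

For $v\in(-1,1]$, we have $\log(1+v)\le v-v^2/4$. Indeed, the right side minus the left side vanishes at $0$ and has derivative $v(1-v)/(2+2v)$. Apply this with $v=z-1$. For every $c\in\mathcal C$, pointwise,

$$\beta p\log\frac a{\tilde s}\le p\log z\le pv-\frac{pv^2}4\le\Delta(p,c)+c(z-1). \tag{1}$$

By the definition of the gap,

$$\mathbb E_\mu[c(z-1)]\le\mathbb E_\mu[w(z-1)]+G(a,w). \tag{2}$$

Wherever $w\ne\tilde s$, we have $w<\tilde s=\max\{\theta,\tau a\}\le a'$, and so $z\ge1$. Hence $w(z-1)\le\tilde s(z-1)$ everywhere. With $Z=\mathbb E_\mu\tilde s$, it follows that

$$\mathbb E_\mu[w(z-1)]\le\mathbb E_\mu\big[(a')^\beta\tilde s^{1-\beta}-\tilde s\big]=\beta\big(\mathbb E_\mu a'-Z-\mathrm{RKL}_\beta(\tilde s,a')\big). \tag{3}$$

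Finally,

$$\mathrm{KL}(p\mu\|S)-\mathrm{KL}(p\mu\|a\mu)=\mathbb E_\mu\Big[p\log\frac a{\tilde s}\Big]+\log Z .$$

Substitute (1)–(3), use $\mathbb E_\mu a'\le1+\theta$ and $1-Z+\log Z\le0$, and minimize over $c$. ∎

### B.3 Proof of Lemma 2

We use the standard guarantee for projected stochastic gradient descent (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1). For a convex objective on a ball of radius $D$, with unbiased gradients of norm at most $\sqrt d$, the average of $N$ iterates has expected excess at most $D\sqrt{d/N}$.

Put $F(c)=\mathbb E_{f\sim\mu}\ell(f,c(f))$ and $X=F(w)-\min_{\mathcal C(\phi)}F$. Then $\mathbb EX\le A/\sqrt N$.

Let $G$ be the maximum in the lemma, attained at $c$. Since $|c-w|\le2A$, smoothness gives, for $\lambda\in(0,1]$,

$$-X\le F(w+\lambda(c-w))-F(w)\le-\lambda G+\frac{4A^2\lambda^2}{\theta}.$$

With $\lambda=N^{-1/4}=J^{-22}$, this yields $\mathbb EG\le J^{-12}+4J^{-1}\le5/J$. ∎

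### B.4 Proof of Theorem 3

**Proof sketch.** We first make the low-rank comparator bounded relative to $\mu_t$. A round in which the fit is worse than the comparator then produces a residual that correlates with the comparator's subspace. Optimality of the fit makes that residual nearly orthogonal to the earlier ones. A subspace of small dimension can correlate with only a few such residuals.

Fix $t$, and write $\mu=\mu_t$, $\varepsilon=\varepsilon_t(W,J)$ and $B=J^2$.

**Step 1: an envelope.** The minimum defining $\varepsilon$ is attained, because the objective is coercive and the matrices of rank at most $J$ form a closed set. Let $M$ be a minimizer, and put $M_h=M(h,\cdot)/W(h)$. By homogeneity,

$$\mathbb E_{h\sim W}\sum_f\Delta(W_h(f),M_h(f))=\varepsilon .$$

The zero row has loss $3/4$. By Lemma 1, the row $M_h$ has loss at least $\|M_h\|_1-5/4$. Replacing a row by zero does not increase the rank, so optimality forces $\|M_h\|_1\le2$.

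By Auerbach's lemma, the row space has a basis $(e_i)$ with $\|e_i\|_1=1$ in which every coordinate of a vector is bounded in absolute value by that vector's $\ell_1$ norm. Therefore $\rho=2\sum_i|e_i|$ satisfies

$$|M_h(f)|\le\rho(f)\ \text{ for all }h,f,\qquad \sum_f\rho(f)\le2J .$$

**Step 2: a bounded comparator.** Define

$$U=\{f:\rho(f)\le B\mu(f)\},\qquad c_h=M_h\mathbf 1_U/\mu .$$

Then $|c_h|\le B$, and all the functions $c_h$ lie in one subspace $V\subset L^2(\mu)$ of dimension at most $J$.

Lemma 1 gives $\Delta(p,0)-\Delta(p,c)\le\min\{p,|c|\}$. Hence

$$\mathbb E_h\mathbb E_\mu\Delta(W_h/\mu,c_h)\le\varepsilon+\sum_{f\notin U}\mathbb E_h\min\{W_h(f),\rho(f)\}.$$

Fix $f$ with $\rho(f)>0$, and put $Y_h=\min\{W_h(f)/\rho(f),1\}$. Let $y=\mathbb E_hY_h$, and let $\bar Y$ be the average of the $J^4$ values $Y_{b_i}$. Since $\mu(f)\ge\rho(f)\bar Y/2$, the event $f\notin U$ implies $\bar Y<2/B$. Therefore

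$$\mathbb E\big[y\mathbf 1\{f\notin U\}\big]\le\frac2B+\mathbb E|\bar Y-y|\le\frac3{J^2}.$$

Multiply by $\rho(f)$ and sum over $f$ to obtain

$$\mathbb E\,\mathbb E_\mu\Delta(W_h/\mu,c_h)\le\varepsilon+6/J. \tag{4}$$

**Step 3: the residual features compete with this comparator.** Norms and inner products of functions are now those of $L^2(\mu)$. Define

$$g_j=(\langle\phi_i,\phi_j\rangle)_{i<j},\qquad \gamma=\sum_{j=1}^d\|g_j\|_2 .$$

In round $j$, the derivative of the loss at $w_j$ is $-\phi_j$. The gap in Lemma 2 is thus

$$G_j=D\|g_j\|_2-\langle w_j,\phi_j\rangle .$$

Since $p_j\ge\theta$, that lemma applies and gives $\mathbb EG_j\le5/J$.

Let $\Pi$ be the orthogonal projection onto $V$. By convexity,

$$\mathbb E_\mu\big[\Delta(p_j,w_j)-\Delta(p_j,c_{h_j})\big]\le\langle c_{h_j}-w_j,\phi_j\rangle\le B\|\Pi\phi_j\|+G_j-D\|g_j\|_2. \tag{5}$$

The Gram matrix of the features has diagonal entries at most $1$. Its off-diagonal part has Frobenius norm $(2\sum_j\|g_j\|_2^2)^{1/2}\le2\gamma$. Its largest eigenvalue is therefore at most $1+2\gamma$, so $\sum_j\langle e,\phi_j\rangle^2\le1+2\gamma$ for every unit vector $e$. Summing over an orthonormal basis of $V$ gives

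$$\sum_j\|\Pi\phi_j\|^2\le J(1+2\gamma).$$

Since $B\sqrt{dJ}=D$, the Cauchy–Schwarz inequality gives

$$B\sum_j\|\Pi\phi_j\|\le D\sqrt{1+2\gamma}\le D+D\gamma .$$

When we sum (5) over $j$, the terms $D\gamma$ cancel. As $D/d=1/J$,

$$\frac1d\sum_j\mathbb E\,\mathbb E_\mu\big[\Delta(p_j,w_j)-\Delta(p_j,c_{h_j})\big]\le\frac1J+\frac5J. \tag{6}$$

**Step 4: a fresh prefix.** The prefix $h_j$ is independent of $\mu$ and $\phi_1,\dots,\phi_{j-1}$. The class used in round $j$ contains $w_j$ and is contained in $\mathcal C_t$. Hence, for each $j$,

$$\mathbb E\min_{c\in\mathcal C_t}\mathbb E_\mu\Delta(W_h/\mu,c)\le\mathbb E\,\mathbb E_\mu\Delta(W_{h_j}/\mu,w_j).$$

Average over $j$ and apply (6) and (4). Each of the two changes between $W_{h_j}/\mu$ and $p_j$ costs at most $5\theta/4$. The total is at most $\varepsilon+(6+6+5/2)/J\le\varepsilon+15/J$. ∎

### B.5 Proof of Theorem 4

**Proof sketch.** The student in Theorem 2 keeps a fraction $\tau$ of its teacher, which the algorithm cannot store. We introduce an auxiliary chain that keeps this fraction but uses the algorithm's heads. Its errors telescope by the chain rule. Its distance from the actual chain is controlled afresh at every step, so that distance does not accumulate.

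Draw $x_1\cdots x_T$ from $W$, independently of training, and write $x_{\le t}$ for its prefixes. Expectations include both this sequence and the training randomness.

**Step 1: the auxiliary chain.** Put $\tilde a_1=a_1$. Given a probability density $\tilde a_t$ relative to $\mu_t$, define

$$\tilde s_t=s_t\vee\tau\tilde a_t,\qquad Z_t=\mathbb E_{\mu_t}\tilde s_t,\qquad S_t=\tilde s_t\mu_t/Z_t .$$

For $t<T-1$, let $\tilde a_{t+1}\mu_{t+1}$ be the law of the remaining symbols under $S_t$, given that the first is $x_{t+1}$.

Define

$$\pi_t(y)=\mathbb E_{\mu_t}[s_t\mathbf 1\{f_1=y\}],\qquad \tilde\pi_t(y)=\mathbb E_{\mu_t}[\tilde s_t\mathbf 1\{f_1=y\}].$$

The uniform component of $\mu_t$ gives $\pi_t(y)\ge\theta/(2k)$. Also $\tilde\pi_t\ge\pi_t$ and $\sum_y(\tilde\pi_t(y)-\pi_t(y))\le\tau$. Consequently,

$$\kappa_t:=\tau+\sum_y|\hat\pi_t(y)-\pi_t(y)|\ \ge\ \sum_y|\hat\pi_t(y)-\tilde\pi_t(y)| .$$

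Given pre-training, the second sample at cut $t$ is independent of $s_t$, and $s_t\le A$. Raising an estimate to $\theta/(2k)$ can only reduce its error. Therefore

$$\mathbb E\kappa_t\le\tau+kA/\sqrt N\le2J^{-14}. \tag{7}$$

**Step 2: the two chains are close.** Let $\tilde Q_t=\tilde\pi_t/Z_t$ be the law of the first symbol under $S_t$. Using $\hat\pi_t\ge\theta/(2k)$, $Z_t\ge\theta$ and $\log u\le u-1$, we get

$$\log\frac{\tilde Q_t(y)}{Q(y\mid x_{\le t})}=\log\frac{\tilde\pi_t(y)}{\hat\pi_t(y)}+\log\frac{\sum_{y'}\hat\pi_t(y')}{Z_t}\le\frac{3k\kappa_t}\theta. \tag{8}$$

By (7), the right side has expectation at most $6J^{-12}\le1/J$.

For $x=x_{t+1}$, the next two teachers are the measures $(\tilde s_t\mu_t)(x\,\cdot)/\tilde\pi_t(x)$ and $(s_t\mu_t)(x\,\cdot)/\hat\pi_t(x)$. Changing first the denominator and then the numerator gives

$$\mathbb E_{\mu_{t+1}}|\tilde a_{t+1}-a_{t+1}|\le\frac{|\hat\pi_t(x)-\tilde\pi_t(x)|+\tau}{\hat\pi_t(x)}\le\frac{4k\kappa_t}\theta. \tag{9}$$

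**Step 3: each head also fits the auxiliary teacher.** Condition on the sequence, all pre-training, and the stored samples at earlier cuts. The function $a_t$ is then fixed, and the first sample at cut $t$ is still i.i.d. from $\mu_t$. Lemma 2 gives $\mathbb EG(a_t,w^t)\le5/J$, where the gap is taken over $\mathcal C_t$.

The function $z$ is $(2\beta/\theta)$-Lipschitz in its first argument, and $|c-w^t|\le2A$ for $c\in\mathcal C_t$. With $\kappa_0=0$, inequality (9) yields

$$L\,G(\tilde a_t,w^t)\le L\,G(a_t,w^t)+\frac{16Ak\,\kappa_{t-1}}{\theta^2}.$$

Since $Ak/\theta^2\le J^{13}$, inequality (7) gives

$$L\,\mathbb EG(\tilde a_t,w^t)\le(5L+32)/J. \tag{10}$$

**Step 4: telescoping.** Let $E_t=\mathbb E\,\mathrm{KL}(W_{x_{\le t}}\|\tilde a_t\mu_t)$ for $t<T$, and put $E_T=0$. Then $E_1=0$. All these quantities are finite, because the auxiliary distributions have full support and training has finitely many outcomes. The chain rule gives

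$$\mathbb E\,\mathrm{KL}(W_{x_{\le t}}\|S_t)=\mathbb E\,\mathrm{KL}\big(W(\cdot\mid x_{\le t})\|\tilde Q_t\big)+E_{t+1}.$$

Bound the left side by Theorem 2, with teacher $\tilde a_t$, and drop the nonnegative disagreement. Theorem 3 and (10) give

$$\mathbb E\,\mathrm{KL}\big(W(\cdot\mid x_{\le t})\|\tilde Q_t\big)\le E_t-E_{t+1}+L\,\varepsilon_t(W,J)+\frac{20L+33}{J}.$$

By (8), replacing $\tilde Q_t$ with $Q(\cdot\mid x_{\le t})$ costs at most a further $1/J$. Since $L\ge14$, we have $20L+34\le23L$. Sum over $t=1,\dots,T-1$. The terms $E_t$ cancel, and the first symbol contributes no error. ∎

### B.6 Proof of Theorem 1

For each prefix $h$, draw $n_0=J^4$ symbols from $P(\cdot\mid h)$. With $n_{h,y}$ the count of symbol $y$, define

$$W(y\mid h)=\frac{n_{h,y}+1}{n_0+k}.$$

This specifies a random distribution $W$ of full support. We draw the counts only when a prefix is first requested, and then keep them. This simulates probability queries to $W$ exactly, with polynomial overhead. Run the algorithm of Section 4.4 on $W$. Theorem 4 applies conditionally on $W$.

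If $X$ is binomial with parameters $n_0$ and $p>0$, then $\mathbb E[1/(X+1)]\le1/((n_0+1)p)$. Jensen's inequality therefore gives

$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid h)\|W(\cdot\mid h)\big)\le\log\frac{n_0+k}{n_0+1}\le\frac k{n_0}.$$

By the chain rule and Pinsker's inequality,

$$\mathbb E\,\mathrm{KL}(P\|W)\le J^{-2},\qquad \mathbb E\|P-W\|_1\le\sqrt2/J. \tag{11}$$

All next-symbol probabilities of $W$ are at least $1/(J^4+J)\ge J^{-14}$. Those of $Q$ after the first symbol are at least

$$\frac{\theta/(2k)}{A+\theta/2}\ge\frac1{4J^{12}}\ge J^{-14}.$$

Hence $|\log(W(x)/Q(x))|\le TL$ for every string $x$, and

$$\begin{aligned}\mathrm{KL}(P\|Q)&=\mathrm{KL}(W\|Q)+\mathrm{KL}(P\|W)+\sum_x(P(x)-W(x))\log\frac{W(x)}{Q(x)}\\&\le\mathrm{KL}(W\|Q)+\mathrm{KL}(P\|W)+TL\,\|P-W\|_1 .\end{aligned}$$

Lemma 1 also gives $\varepsilon_t(W,J)\le\varepsilon_t(P,J)+\frac54\|P-W\|_1$. By (11), passing from Theorem 4 to $P$ costs at most

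$$J^{-2}+\frac94\cdot\frac{\sqrt2\,TL}{J}\le\frac{4TL}J$$

in expectation. This proves the theorem. ∎

### B.7 Proof of Corollaries 1 and 2

If $R$ has rank at most $r\le J$, Lemma 1 gives $\varepsilon_t(P,J)\le5H^2(P,R)$ at every cut. Choose $J\ge\max\{k,r,T\}$, polynomial in $k,r,T,1/\eta$, with $27TL/J\le\eta$. Theorem 1 then gives Corollary 1.

For Corollary 2, divide $[0,1]^n$ into $g^n$ equal cubes. At cut $t$, replace $Z_t$ by the center of its cube before generating the continuation. The prefix and continuation are then independent given the cube, so this unfolding has rank at most $g^n$.

The continuation is generated from $K_t(\cdot\mid Z_t)$ by further Markov kernels, which do not increase $\ell_1$ distance. The replacement therefore changes the law by at most $\Lambda/g$ in $\ell_1$, and $\varepsilon_t(P,g^n)\le\Lambda/g$. For $J=g^n\ge\max\{k,T\}$, Theorem 1 bounds the expected error by

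$$\frac{14nT(\Lambda+27)\log_2g}{g}.$$

This is at most $\eta$ for some $g$ polynomial in $k,T,\Lambda,1/\eta$. ∎

### B.8 Proof of Theorem 5

Fix $\Sigma_0\subset\Sigma$ of size $\delta k$. Call a context in $\Sigma^b$ *active* if its first symbol lies in $\Sigma_0$. Divide the sequence into independent blocks of length $b+1$.

In block $i$, the first $b$ symbols form a uniform context $c$. If $c$ is active, the last symbol is $g_i(c)$ for a function $g_i$. Otherwise, it is uniform. The same rule answers queries at prefixes of probability zero.

At a cut between blocks, the unfolding has rank one. At a cut inside a block, replacing that block by a uniform one gives rank one and changes the law by at most $2\delta$ in $\ell_1$. Hence $\varepsilon_t(P,1)\le2\delta$ for all $t$.

Now choose all the values $g_i(c)$ independently and uniformly. The answer to a query depends on at most one of them. Given the learner's transcript and internal randomness, $Q$ is fixed, and the unrevealed values remain independent and uniform. In each block, at least $\delta k^b/2$ active contexts are unrevealed. A fresh sequence meets one of them with probability at least $\delta/2$.

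On that event, $g_i(c)$ is uniform and independent of the preceding symbols. Given the functions, the true next-symbol law is a point mass. The expected KL error at this position is therefore

$$\frac1k\sum_{y\in\Sigma}\log\frac1{Q(y\mid\text{prefix})}\ge\log k .$$

All other terms of the chain rule are nonnegative. Summing over the $T/(b+1)$ blocks gives the claimed bound on average over the functions $g_i$, and hence for some fixed choice of them. ∎
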